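# Linear Turbo Codes for Which Turbo Decoding Is Wrong on Almost Every Bit

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Turbo decoding is known to make wrong decisions for particular received words. This paper asks how large its average bit error rate can be when the code is linear and the decoder knows the channel. The answer is that it can be arbitrarily close to 1. For every binary symmetric channel with crossover probability $0<f<1/2$ and every rate below capacity, we construct turbo codes from two specially designed linear block encoders. Optimal decoding of these codes is almost always right. The usual iteration, started from zero with the first decoder, converges with high probability to a stable stationary point that is wrong on almost every bit. Two limits to this reversal hold for all encoders: it cannot follow a reliable first pass within the first iteration, and a stationary point of least cost has bit error rate at most $\log_2(1+4\sqrt{f(1-f)})$. For $f$ close to $1/2$, however, there are linear codes whose stationary point is, with high probability, unique, globally attracting, and still wrong on almost every bit.

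**Key words:** turbo code; MPM decoding; bit error rate; stationary point; cost function.

## 1. Introduction

Turbo decoding [1] approximates maximum posterior marginal (MPM) decoding by using two constituent decoders in turn. Ikeda, Tanaka, and Amari [2] described it by $m$-projections. They showed that the true posterior lies in an $e$-flat manifold through each stationary point, whereas exact marginals require it to lie in an $m$-flat one, and they estimated the resulting error by a second-order perturbation. They also gave a cost function and a stability condition; for the latter see also Richardson [3]. The perturbation does not say how large the error can become for received words that the channel typically produces. We therefore ask: is turbo decoding of a linear code always at least as good as guessing?

As long as the messages have met no cycle, the output is an exact posterior given part of the data, and its error rate is at most that of the channel [4]. With cycles, failures are known for particular inputs. McEliece, Rodemich, and Cheng [5] gave small examples in which the optimal decisions are not reached. Indecisive fixed points, cycles, and chaos were studied in [6–8], and the fixed points of belief propagation have been enumerated and counted in [9, 10]. Closest to our question, Li and Xie [11] observed that further iterations can increase the number of errors in an individual block, while reporting that the average error rate does not deteriorate. We know of no earlier linear code for which the average bit error rate of turbo decoding exceeds $1/2$.

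In this paper, we first show that a bounded number of added bits turns a good code, subject to a mild parity condition, into a turbo code whose decoder finds the message and then converges to its complement. We then prove two bounds, valid for all encoders, which limit when and where this can happen. Finally, we show that on very noisy channels the reversal can occur at a unique stationary point. Our encoders are designed for this purpose, and nothing is claimed about the convolutional encoders and random interleavers used in practice.

## 2. Turbo Decoding and Its Error Rate

### 2.1. Turbo codes

An information word $x^\circ$, uniform on $\{-1,+1\}^N$, is sent with two parity words $y_1(x^\circ)$, $y_2(x^\circ)$ through a binary symmetric channel with crossover probability $0<f<1/2$. The received words are $\tilde x,\tilde y_1,\tilde y_2$. As in [2], the encoders are block encoders; we allow their lengths to differ. Put

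$$\beta=\tfrac12\ln\frac{1-f}{f},\qquad \rho=1-2f,\qquad h=\beta\tilde x,\qquad c_r(x)=\beta\,\tilde y_r\cdot y_r(x).$$

The posterior is proportional to $\exp(h\cdot x+c_1(x)+c_2(x))$. MPM decoding takes the sign of each posterior mean and minimizes the bit error rate. Ties are broken by a fair coin. We write $H$ for entropy in nats, and $H(t)$ for the binary entropy function.

The code is *linear* if every parity bit is a product of information bits. For a linear code, the substitution $x_i\to x_ix_i^\circ$ lets us assume $x^\circ=\mathbf 1$. The received symbols are then independent signs with mean $\rho$, and a negative decision is wrong. A product that is sent $Q$ times appears in $c_r$ with a coefficient equal to $\beta$ times a sum of $Q$ such signs.

### 2.2. Turbo decoding

Following [2], consider the exponential families

$$p_0(x;\theta)=e^{(h+\theta)\cdot x-\varphi_0(\theta)},\qquad p_r(x;\xi)=e^{c_r(x)+(h+\xi)\cdot x-\varphi_r(\xi)}\quad(r=1,2).$$

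The $m$-projection of $p_r(x;\xi)$ to the first family is the product of its marginals. Its coordinate is $\xi+\Xi_r(h+\xi)$, where

$$\Xi_r(a)_i=\frac12\ln\frac{\sum_{x:x_i=+1}\exp\bigl(c_r(x)+\sum_{j\ne i}a_jx_j\bigr)}{\sum_{x:x_i=-1}\exp\bigl(c_r(x)+\sum_{j\ne i}a_jx_j\bigr)}.\tag{1}$$

We call $a$ the input and $\Xi_r(a)$ the output of decoder $r$.

**[Turbo Decoding]** Set $\xi_2^0=0$ and repeat for $t=1,2,\dots$:

1. Pass $2t-1$: compute $\xi_1^t=\Xi_1(h+\xi_2^{t-1})$ and decide $\operatorname{sgn}(h+\xi_1^t+\xi_2^{t-1})$.
2. Pass $2t$: compute $\xi_2^t=\Xi_2(h+\xi_1^t)$ and decide $\operatorname{sgn}(h+\xi_1^t+\xi_2^t)$.

Let $P_j$ be the expected fraction of wrong decisions after pass $j$. One iteration is the map

$$\Phi(\xi)=\Xi_2\bigl(h+\Xi_1(h+\xi)\bigr).$$

A *stationary point* is a pair $(\xi_1^*,\xi_2^*)$ fixed by both passes. Equivalently, $p_0(x;\xi_1^*+\xi_2^*)$, $p_1(x;\xi_2^*)$, and $p_2(x;\xi_1^*)$ have the same mean. It is *stable* if $\Phi'(\xi_2^*)$ has spectral radius less than 1, which is the condition of Theorem 4 in [2].

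### 2.3. Preliminaries

The Jacobian $\Xi_r'(a)$ has zero diagonal, and for $j\neq i$

$$\partial_j\Xi_r(a)_i=\tfrac12\bigl(\mathbb E[x_j\mid x_i=+1]-\mathbb E[x_j\mid x_i=-1]\bigr),\tag{2}$$

where $x$ has distribution proportional to $e^{c_r(x)+a\cdot x}$. Every entry thus lies in $[-1,1]$. If $c_r$ does not involve $x_i$, then $\Xi_r(a)_i=0$ and $\Xi_r$ does not depend on $a_i$. If $c_r$ is a sum of terms on disjoint sets of bits, then $\Xi_r$ acts on each set separately.

Summing $e^{Txx'+ax'}$ over $x'=\pm1$ gives a constant times $e^{(T\boxplus a)x}$, where

$$T\boxplus a=\operatorname{artanh}(\tanh T\tanh a)=a+\frac12\ln\frac{1+e^{-2T-2a}}{1+e^{-2T+2a}}.$$

This operation is symmetric and odd in each argument, and $|T\boxplus a|\le|a|$. For $T\ge0$,

$$\begin{gathered}|T\boxplus a-a|\le e^{2|a|-2T},\qquad T\boxplus|a|\ge\min(T,|a|)-1,\\ 0\le\partial_a(T\boxplus a)\le\min(1,e^{2T-2|a|}).\end{gathered}\tag{3}$$

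## 3. Reversal of the Message

### 3.1. Main result

Call a systematic linear code *even* if each parity bit is a product of an even number of information bits.

**[Theorem 1]** Let $0<f<1/2$ and $0<\varepsilon<1$. There are $N_0$, $L_0$, and $\delta>0$, depending only on $f$ and $\varepsilon$, with the following property. Take any even code with an odd number $K$ of information bits whose maximum likelihood block error probability is at most $\delta/K^2$. By adding $N_0$ information bits and $L_0$ parity bits, it can be made part of the first encoder of a linear turbo code for which, with probability at least $1-\varepsilon$:

1. all $K$ original bits are right after passes 1 and 2;
2. all $K$ original bits are wrong after every later pass;
3. the iteration converges to a stable stationary point at which all $K$ original bits are wrong.

The construction has three ingredients. First, short loops count evidence repeatedly, an effect analyzed by Weiss [12]. We use it to obtain signs $A_1,\dots,A_n$ that decoder 2 regards as certain although they are nearly fair coin tosses. Second, unless all of them equal $+1$,

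$$\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}\ \prod_{j\in S}A_j=\prod_j(1+A_j)-1=-1.\tag{4}$$

This is the constant-weight property of the simplex code, and it makes decoder 2 misread one parity of the message. Third, that parity involves every message bit. Decoder 2 therefore pushes all bits to change at once, and decoder 1 accepts the change.

### 3.2. Construction

Denote the original bits by $w_1,\dots,w_K$ and call them the *message bits*.

Choose $n$ with $(2/3)^n\le\varepsilon/4$. For each nonempty $S\subseteq\{1,\dots,n\}$, one product, specified below, will be sent $Q$ times. Let $J_S$ be its coefficient. By the law of large numbers we can fix $Q\ge6/\rho$ so that

$$\sum_S|J_S-Q\beta\rho|\le Q\beta\rho/2\tag{5}$$

with probability at least $1-\varepsilon/4$. Put $\Lambda=2^nQ\beta$ and $C=\lceil16\beta/\rho^2\rceil$.

Let $k$ be a large even integer. Each requirement on its size below depends only on $f$ and $\varepsilon$. A *latch* consists of $k+2$ new information bits: two hubs $b,d$ and $k$ leaves. For each leaf $u$, encoder 1 sends $bu$ and encoder 2 sends $du$, each $Ck$ times. Let $T_u$ and $T_u'$ be the coefficients. The *sign* of the latch is

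$$\sigma=\operatorname{sgn}\Bigl(h_b+\sum_uh_u\Bigr).$$

The sum has $k+1$ terms, so its absolute value is at least $\beta$. Let $\mu=\Pr(\sigma=-1)<1/2$. Then

$$\mu\ge\binom{k+1}{k/2}f^{k/2+1}(1-f)^{k/2}\ge\frac{2f}{k+2}\bigl(2(1-f)\bigr)^ke^{-k\beta}.$$

Take $n$ groups of $\lceil1/\mu\rceil$ latches. Since $2(1-f)>1$, the total number $m$ of latches satisfies

$$m\le e^{k\beta}\tag{6}$$

for large $k$.

Let $A_S(d)$ be the product of the hubs $d$ of all latches in the groups $j\in S$. The product that encoder 2 sends $Q$ times is $w_1\cdots w_KA_S(d)$. These parity bits contribute to $c_2$ the term

$$\phi(w,d)=w_1\cdots w_K\sum_SJ_SA_S(d),\qquad|\phi|\le\Lambda.$$

This completes the code, with $N_0=m(k+2)$ and $L_0=2Ck^2m+(2^n-1)Q$.

Let $c(w)$ be the part of $c_1$ due to the original code. Evenness means $c(-w)=c(w)$. Define $\Sigma$ and $\Gamma>\Lambda$ by

$$\Sigma=\sum_{w\ne\mathbf 1}\exp\Bigl(c(w)-c(\mathbf 1)-2\sum_{j:w_j=-1}h_j\Bigr),\qquad e^{2\Lambda-2\Gamma}=\frac{\min(\beta,1)}{4K^2}.$$

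**[Lemma 1]** For large $k$ and suitable $\delta$, the following hold together with probability at least $1-\varepsilon$:

- (a) $J:=\sum_SJ_SA_S(\sigma)\le-3\beta$;
- (b) all $T_u$ and $T_u'$ lie in $[2k\beta,Ck\beta]$;
- (c) $\Sigma\le e^{-4\beta-2\Gamma}$.

(Proof) The $n$ group products of the signs $\sigma$ are independent, with mean $(1-2\mu)^{\lceil1/\mu\rceil}\le e^{-2}$. They all equal $+1$ with probability at most $(2/3)^n$. Otherwise Eqs. (4) and (5) give $J\le-Q\beta\rho/2\le-3\beta$. Thus (a) fails with probability at most $\varepsilon/2$.

Since $\beta\ge\rho$, we have $C\rho/2\ge2$. By Hoeffding's inequality, a given coefficient is below $2k\beta$ with probability at most $e^{-Ck\rho^2/8}\le e^{-2k\beta}$. By Eq. (6), (b) fails with probability at most $2ke^{-k\beta}\le\varepsilon/4$.

Let $q$ be the posterior of the original code and $P_B$ its block error probability. The mean posterior probability of the transmitted word is

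$$\mathbb E\sum_wq(w)^2\ge(\mathbb E\max q)^2=(1-P_B)^2.$$

As $q(\mathbf 1)=1/(1+\Sigma)$, we obtain $\mathbb E[\Sigma/(1+\Sigma)]\le2P_B$. By Markov's inequality, (c) fails with probability at most $4P_Be^{4\beta+2\Gamma}$. This is at most $\varepsilon/4$ for $\delta=\varepsilon\min(\beta,1)e^{-4\beta-2\Lambda}/64$. ∎

### 3.3. Action of the two decoders

From now on assume (a)–(c). For $s=\pm1$, let $\mathcal A_s$ be the set of vectors $a$ satisfying

$$a_d=h_d,\qquad\sigma a_u\ge3\beta/4,\qquad sa_i\ge\Gamma.$$

Let $\mathcal U$ be the closed convex set of vectors $\xi$ satisfying

$$\xi_b=0,\qquad\sigma(h_u+\xi_u)\ge k\beta/2,\qquad\xi_i\le-2\beta.$$

These conditions apply to every latch, every leaf $u$ of that latch, and every message bit $i$.

**[Lemma 2]** For large $k$, we have $h+\Xi_1(h)\in\mathcal A_{+1}$. If $\xi\in\mathcal U$, then $h+\Xi_1(h+\xi)\in\mathcal A_{-1}$, and each row of $\Xi_1'(h+\xi)$ belonging to a leaf has absolute sum at most $k\,e^{2Ck\beta-k^2\beta/2}$.

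(Proof) The output on a hub $d$ is zero. On a leaf it is

$$\Xi_1(a)_u=T_u\boxplus F_u,\qquad F_u=a_b+\sum_{v\ne u}T_v\boxplus a_v.$$

For $a=h$ we have $|F_u|\le k\beta$. By (b) and Eq. (3), $h_u+\Xi_1(h)_u$ differs from $h_b+\sum_vh_v$ by at most $ke^{-2k\beta}\le\beta/4$. This gives the condition on the leaves.

For $a=h+\xi$ with $\xi\in\mathcal U$, Eq. (3) gives

$$\sigma F_u\ge(k-1)(k\beta/2-1)-\beta\ge k^2\beta/4.$$

Hence $\sigma\Xi_1(a)_u\ge2k\beta-1$, and the condition on the leaves holds again. The output depends on $k$ inputs, and each derivative is at most $e^{2T_u-2|F_u|}$. This proves the bound on the row.

On the message bits we have $sa_j\ge h_j$ for all $j$, with $s=+1$ when $a=h$ and $s=-1$ when $a=h+\xi$. Substitute $x=sw$ in Eq. (1) and use $c(sw)=c(w)$. In the sum over $w_i=+1$, keep only $w=\mathbf 1$. We obtain

$$e^{-2s\Xi_1(a)_i}\le\sum_{w:w_i=-1}\exp\Bigl(c(w)-c(\mathbf 1)-2\sum_{j\ne i:\,w_j=-1}sa_j\Bigr)\le e^{2\beta}\Sigma.$$

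By (c), $s(h_i+\Xi_1(a)_i)\ge\Gamma$. ∎

**[Lemma 3]** Let $k$ be large and $a\in\mathcal A_{+1}\cup\mathcal A_{-1}$. Then $\Xi_2(a)\in\mathcal U$. In each column of $\Xi_2'(a)$ belonging to a message bit, all entries have absolute value at most $1/(4K^2)$.

(Proof) The output on a hub $b$ is zero. Summing over the leaves of a latch gives its hub $d$ the field

$$F=h_d+\sum_vT_v'\boxplus a_v.$$

For large $k$, each term satisfies $\sigma(T_v'\boxplus a_v)\ge(2k\beta)\boxplus(3\beta/4)\ge2\beta/3$. Thus $\sigma F\ge2k\beta/3-\beta$.

The output on a leaf is $T_u'\boxplus F_u'$. Here $F_u'$ is $F$ without the term $v=u$, plus the contribution of $\phi$, whose absolute value is at most $\Lambda$. Hence $\sigma F_u'\ge2(k-1)\beta/3-\beta-\Lambda$. By Eq. (3), $\sigma(h_u+\Xi_2(a)_u)\ge k\beta/2$ for large $k$.

For a message bit $i$,

$$\Xi_2(a)_i=\tfrac12\ln\frac{\langle e^{\phi}\rangle_{w_i=+1}}{\langle e^{\phi}\rangle_{w_i=-1}},$$

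where the other message bits and the hubs $d$ are averaged independently with their fields $a_j$ and $F$. The probability that at least one of them differs from the sign of its field is at most $Ke^{-2\Gamma}+me^{2\beta-4k\beta/3}$. Let $\vartheta$ be this bound multiplied by $e^{2\Lambda}$. By Eq. (6), $\vartheta\le\min(\beta,1)/2$ for large $k$.

When none of them differs, the other $K-1$ message bits share one sign. Their product is $+1$ because $K$ is odd, so $\phi=w_iJ$. The two averages are therefore $e^{\pm J}(1+\vartheta_\pm)$ with $|\vartheta_\pm|\le\vartheta$, and

$$\Xi_2(a)_i\le J+2\vartheta\le-2\beta.$$

Finally, given all other bits, a message bit $w_j$ differs from $\operatorname{sgn}a_j$ with probability at most $e^{2\Lambda-2\Gamma}\le1/(4K^2)$. Equation (2) gives the bound on column $j$. ∎

### 3.4. Convergence and code rate

(Proof of Theorem 1) By Lemmas 2 and 3, $\Phi(0)\in\mathcal U$ and $\Phi(\mathcal U)\subseteq\mathcal U$. On $\mathcal U$, we bound the absolute row sums of $\Phi'=\Xi_2'\Xi_1'$ according to the intermediate index.

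- A hub contributes nothing, since either its column in $\Xi_2'$ or its row in $\Xi_1'$ is zero.
- The $K$ message bits contribute at most $K\cdot(4K^2)^{-1}\cdot K=1/4$.
- The $km$ leaves contribute at most $k^2m\,e^{2Ck\beta-k^2\beta/2}$, which is at most $1/4$ for large $k$ by Eq. (6).

Thus $\Phi$ contracts $\mathcal U$ by a factor $1/2$ in the maximum norm, and the iteration converges to a stable stationary point with $\xi_2^*\in\mathcal U$.

On a message bit, $h_i+\xi_{1,i}^1\ge\Gamma>\Lambda\ge|\xi_{2,i}^1|$, so passes 1 and 2 are right. We also have $\xi_{2,i}^t<0$ for $t\ge1$ and $h_i+\xi_{1,i}^t\le-\Gamma$ for $t\ge2$. All later decisions, and those at the limit, are therefore wrong. ∎

The added bits cost no rate asymptotically.

**[Corollary 1]** Let $0<f<1/2$ and $0<R<1-H(f)/\ln2$. There are linear turbo codes of rate at least $R$, with $N\to\infty$, for which both $m$-projections can be computed in $N^{O(1)}$ operations, the MPM bit error rate tends to 0, and

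$$P_1\to0,\qquad P_2\to0,\qquad\inf_{j\ge3}P_j\to1.$$

With probability tending to 1, the iteration converges to a stable stationary point that is wrong on all but $o(N)$ bits.

(Proof) We adapt the random linear coding argument [13] to even codes. Choose $f<f'<1/2$ and $R'$ with $R<R'<1-H(f')/\ln2$. For odd $l$, take a code with $l$ information bits and length $l'=\lfloor l/R'\rfloor$, whose parity bits are independent, uniformly chosen products of an even number of information bits. Every $w\ne\pm\mathbf 1$ then has a uniformly distributed parity word.

A maximum likelihood error requires one of three events: more than $f'l'$ symbols are flipped; at least half of the information symbols are flipped; or the codeword of some $w\ne\pm\mathbf 1$ lies within distance $f'l'$ of the received word. The last event has probability at most $e^{l'H(f')}2^{l-l'}$. All three probabilities decay exponentially. Hence, for some $\gamma>0$ and all large odd $l$, some such code has block error probability at most $e^{-\gamma l}$.

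Take the direct sum of an odd number, of order $e^{\gamma l/4}$, of copies. Then $K$ is odd, $K^2P_B\to0$, and $2^l=K^{O(1)}$. Apply Theorem 1 with $\varepsilon\to0$ so slowly that $P_B\le\delta/K^2$ and $N_0+L_0\le\ln K$.

Decoder 1 can enumerate each block. Decoder 2 can enumerate the added bits, because it sees the message only through one product. Both need polynomially many operations. The error rates follow from Theorem 1, and the MPM error rate is at most $P_1$. ∎

## 4. Limits of the Reversal

In Sections 4.1 and 4.2 the encoders are arbitrary and need not be linear. Let $\Delta(x)$ be the Hamming distance from $x$ to $x^\circ$, and put $\ell_r(x)=e^{c_r(x)-c_r(x^\circ)}$. This is a likelihood ratio, so its mean over $\tilde y_r$ is 1 for every $x$. We use this fact as in standard bounds on posterior concentration [14].

### 4.1. The first iteration

The reversal in Corollary 1 occurs at pass 3. After a reliable first pass it cannot occur earlier.

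**[Theorem 2]** For all encoders, $P_2\le7P_1+2H(P_1)$.

(Proof) Let $\nu=p_0(\cdot\,;\xi_1^1)$. It is the product of the exact marginals given $(\tilde x,\tilde y_1)$. Let $\nu_i$ be the probability that it assigns to the wrong value of bit $i$, and let $\epsilon_i=\min(\nu_i,1-\nu_i)$. Exactness gives

$$P_1=\frac1N\sum_i\mathbb E\epsilon_i,\qquad\mathbb E\nu_i=\mathbb E[2\epsilon_i(1-\epsilon_i)],\qquad\mathbb E[-\ln(1-\nu_i)]=\mathbb EH(\epsilon_i).$$

Pass 2 uses the marginals of $p\propto\nu\ell_2$, whose normalizing constant is at least $\nu(x^\circ)$. By Jensen's inequality,

$$\sum_xp(x)\Delta(x)\le\ln\sum_x\nu(x)\ell_2(x)e^{\Delta(x)}-\ln\nu(x^\circ).$$

By Jensen's inequality again, the mean of the right side over $\tilde y_2$ is at most $\sum_i[(e-1)\nu_i-\ln(1-\nu_i)]$. Its full mean is therefore at most $N[2(e-1)P_1+H(P_1)]$. Each wrong decision contributes at least $1/2$ to the left side, and $4(e-1)<7$. ∎

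### 4.2. Cost function and optimal stationary points

The cost function of [2] is

$$\mathcal F(\xi_1,\xi_2)=\varphi_0(\xi_1+\xi_2)-\varphi_1(\xi_2)-\varphi_2(\xi_1).$$

Call a stationary point *optimal* if it has the least value of $\mathcal F$ among all stationary points.

**[Theorem 3]** For all encoders and all received words, an optimal stationary point exists. Let $X$ be the largest number of wrong or tied decisions at such a point. Then

$$\mathbb E\,2^X\le\Bigl(1+4\sqrt{f(1-f)}\Bigr)^N,\qquad\frac{\mathbb EX}{N}\le\log_2\Bigl(1+4\sqrt{f(1-f)}\Bigr).$$

(Proof) We first recall the Bethe variational principle [15] in the form needed here. For distributions $q_1,q_2$ with a common mean $\eta$, put

$$\mathcal B=h\cdot\eta+\sum_{r=1,2}\Bigl(\sum_xq_r(x)c_r(x)+H(q_r)\Bigr)-\sum_iH\Bigl(\frac{1+\eta_i}2\Bigr).$$

Direct substitution shows that $\mathcal B=-\mathcal F$ at a stationary point, with $q_1=p_1(\cdot\,;\xi_2^*)$ and $q_2=p_2(\cdot\,;\xi_1^*)$.

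By compactness, $\mathcal B$ attains its maximum. If $\eta_i=\pm1$, flipping bit $i$ independently with small probability $t$ in both distributions changes $\mathcal B$ by $H(t)-O(t)>0$. A maximizer therefore has $\eta\in(-1,1)^N$. For such $\eta$, the best $q_r$ is proportional to $e^{c_r+a_r\cdot x}$, and the corresponding term of $\mathcal B$ has gradient $-a_r$ in $\eta$. At a maximizer, $\operatorname{artanh}\eta=a_1+a_2-h$. Hence $\xi_2=a_1-h$ and $\xi_1=a_2-h$ form a stationary point.

Optimal stationary points thus exist and maximize $\mathcal B$. Comparison with the point mass at $x^\circ$ shows that each of them satisfies

$$\mathcal B\ge h\cdot x^\circ+c_1(x^\circ)+c_2(x^\circ).\tag{7}$$

We now give half of the systematic evidence to each constituent. Define

$$V_r=\sum_x2^{\Delta(x)}e^{h\cdot(x-x^\circ)/2}\,\ell_r(x),\qquad\pi_i=\frac{1-\eta_ix_i^\circ}2.$$

The Gibbs inequality gives

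$$\ln V_r\ge(\ln2)\sum_i\pi_i+\tfrac12h\cdot(\eta-x^\circ)+\sum_xq_r(x)\ln\ell_r(x)+H(q_r).$$

Adding these for $r=1,2$ and using Eq. (7), we obtain

$$\ln V_1+\ln V_2\ge\sum_i\bigl(2\pi_i\ln2+H(\pi_i)\bigr).$$

Each summand is nonnegative. It is concave in $\pi_i$ and equals $2\ln2$ at both $\pi_i=1/2$ and $\pi_i=1$, so it is at least $2\ln2$ for a wrong or tied decision. Therefore $2^X\le\sqrt{V_1V_2}\le(V_1+V_2)/2$.

Averaging first over $\tilde y_r$ and then over $\tilde x$ gives

$$\mathbb EV_r=\bigl(1+2(1-f)e^{-\beta}+2fe^{\beta}\bigr)^N=\Bigl(1+4\sqrt{f(1-f)}\Bigr)^N.$$

This proves the first inequality, and Jensen's inequality gives the second. ∎

The bound is $O(\sqrt f)$, and it is below $1/2$ for $f\le0.01$. On such channels the reversed point of Corollary 1 is, with probability tending to 1, accompanied by another stationary point of lower cost.

### 4.3. A unique stationary point on very noisy channels

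On very noisy channels there may be no other stationary point to choose.

**[Theorem 4]** For every $0<\varepsilon<1$ there is $f_0<1/2$ with the following property. For each $f\in(f_0,1/2)$, some linear turbo code has MPM bit error rate at most $\varepsilon$ and, with probability at least $1-\varepsilon$, has exactly one stationary point, which is stable, attracts every initial value, and is wrong on a fraction at least $1-\varepsilon$ of the bits.

(Proof) Say that a product is sent with *strength* $v$ if it is repeated $\lceil v/\beta^2\rceil$ times. As $f\to1/2$, its coefficient converges in law to a normal variable with mean $v$ and variance $v$, while $h\to0$.

The information bits are $z$, $w_1,\dots,w_K$, $d_1,\dots,d_n$, and pairs $g_\alpha,g_\alpha'$. Each index $\alpha$ carries a nonempty set $S_\alpha\subseteq\{1,\dots,n\}$, and each such set $S$ occurs $3^{|S|}Q$ times. Write $d_S=\prod_{j\in S}d_j$. The following products are sent. The parameters $v,n,Q,K,V,\kappa$ are chosen afresh below.

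| Encoder | Product | Strength | Coefficient |
|---|---|---|---|
| 1 | $zw_i$ | $V$ | $T_i$ |
| 1 | $d_j$ | $v$ | $D_j$ |
| 1 | $g_\alpha$ | $\kappa^2$ | $B_\alpha$ |
| 1 | $g_\alpha g_\alpha'$ | $1$ | $I_\alpha$ |
| 2 | $z\,d_{S_\alpha}g_\alpha g_\alpha'$ | $1$ | $J_\alpha$ |

The iteration $\Phi_\omega$ depends smoothly on $\omega=(h,T,D,B,I,J)$. Decoder 1 has the outputs

$$\begin{aligned}\Xi_1(a)_{g_\alpha}&=B_\alpha+I_\alpha\boxplus a_{g_\alpha'},&\Xi_1(a)_{g_\alpha'}&=I_\alpha\boxplus(B_\alpha+a_{g_\alpha}),\\\Xi_1(a)_{d_j}&=D_j,&\Xi_1(a)_z&=\textstyle\sum_iT_i\boxplus a_{w_i}.\end{aligned}$$

In decoder 2, summing over pair $\alpha$ leaves the factor

$$1+\tanh J_\alpha\,\tanh a_{g_\alpha}\tanh a_{g_\alpha'}\;z\,d_{S_\alpha}.\tag{8}$$

Its output on $w_i$ is zero, and

$$\tanh\Xi_2(a)_{g_\alpha}=\tanh J_\alpha\,\tanh a_{g_\alpha'}\,\langle z\,d_{S_\alpha}\rangle_\alpha,\tag{9}$$

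where the mean is taken with product $\alpha$ removed. The same formula holds with $g_\alpha$ and $g_\alpha'$ exchanged.

*Uniqueness.* Let $\omega_0$ have $h=0$ and $B=0$. By Eq. (9), each iteration shrinks the largest $|\tanh\xi|$ on the paired bits by the factor $\max_\alpha|\tanh J_\alpha|<1$. By Eq. (8), the other outputs tend to zero with it. Hence $\Phi_{\omega_0}^t\to0$ uniformly.

At this fixed point, the input $a^0$ of decoder 2 vanishes on $z$ and on the pairs, and all the means in Eq. (9) vanish. Every output is thus of second order in $a-a^0$, that is,

$$\Xi_2(a^0)=0,\qquad\Xi_2'(a^0)=0.\tag{10}$$

Choose a closed ball about 0 on which $\|\Phi_{\omega_0}'\|\le1/4$. For $\omega$ near $\omega_0$, the map $\Phi_\omega$ is a contraction of this ball into itself. All these maps take values in one compact set, since $|\Xi_2(a)_i|\le\max|c_2|$. For $\omega$ near enough to $\omega_0$, a fixed number of iterations carries that set into the ball.

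There is therefore an open set containing $\{h=0,\,B=0\}$ on which the stationary point is unique, stable, and globally attracting. It is smooth in $\omega$ by the implicit function theorem. Let $\mathcal G$ be the open subset on which $h+\xi_1^*+\xi_2^*$ is strictly negative on every $w_i$.

*The sign.* Under the limiting normal law, $h=0$ and $B_\alpha=\kappa\gamma_\alpha+\kappa^2$ with independent standard normal $\gamma_\alpha$. Fix $\gamma,T,D,I,J$ and let $\kappa\to0$. Smoothness and Eq. (10) give $\xi_2^*=O(\kappa^2)$. The input of decoder 2 thus has $a_z=0$, $a_{d_j}=D_j$, and

$$a_{g_\alpha}=\kappa\gamma_\alpha+O(\kappa^2),\qquad a_{g_\alpha'}=\kappa\gamma_\alpha\tanh I_\alpha+O(\kappa^2).$$

By Eq. (8),

$$\xi_{2,z}^*=\kappa^2Y+O(\kappa^3),\qquad Y=\sum_\alpha\gamma_\alpha^2\tanh I_\alpha\tanh J_\alpha\prod_{j\in S_\alpha}\tanh D_j.$$

The decision on $w_i$ is the sign of $T_i\boxplus\xi_{2,z}^*$. By Fatou's lemma,

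$$\liminf_{\kappa\to0}\Pr(\mathcal G)\ge\Pr(Y<0\text{ and all }T_i>0).\tag{11}$$

Put $\tau=\mathbb E\tanh I_\alpha=\mathbb E\tanh J_\alpha>0$. As $Q\to\infty$, the law of large numbers gives

$$\frac YQ\to\tau^2\Bigl(\prod_{j=1}^n(1+3\tanh D_j)-1\Bigr)\quad\text{in probability.}$$

There is a constant $C'$ such that $\ln|1+u|\le u-u^2/2+C'|u|^3$ for all real $u$. Hence, for small $v$,

$$\mathbb E\ln|1+3\tanh D_j|\le3v-\tfrac92v+O(v^{3/2})<0.$$

Fix such a $v$. The product then tends to 0 in probability as $n\to\infty$. We can therefore fix $n\ge2$ so that $\Pr(Y<0)>1-\varepsilon/4$ for all large $Q$.

*MPM decoding.* The sign of $I_\alpha J_\alpha$ estimates $z\,d_{S_\alpha}$. These estimates are independent and are right with a fixed probability greater than $1/2$. Take majority votes for $S=\{1\},\{2\},\{1,2\}$. Their product estimates $z$. Fix $Q$ so large that, in addition to the previous requirement, all three votes are strictly right with probability greater than $1-\varepsilon/4$.

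Next fix $K$ so that the $w_i$ form a fraction at least $1-\varepsilon/2$ of all bits. Fix $V$ so that all $T_i>0$ with probability greater than $1-\varepsilon/4$. Multiplying the estimate of $z$ by $\operatorname{sgn}T_i$ recovers all $w_i$ with probability greater than $1-\varepsilon/2$. Finally, by Eq. (11), fix $\kappa$ with $\Pr(\mathcal G)>1-\varepsilon$.

The set $\mathcal G$ is open. So is the success event just described, after removing the null set on which some $I_\alpha J_\alpha$ vanishes. By the portmanteau theorem, both probability bounds hold for all $f$ close enough to $1/2$. MPM decoding is at least as good as this estimator, so its bit error rate is at most $\varepsilon$. ∎

By Theorem 3, the restriction on $f$ in Theorem 4 cannot be removed.

## 5. Conclusions

Linearity of the code, knowledge of the channel, convergence, and stability together do not make turbo decoding as good as guessing. At every noise level and every rate below capacity, there are codes for which the decoder finds the message and then settles on almost exactly its complement. At low noise, a stationary point of least cost obeys an error bound that does not depend on the encoders. At high noise, even a unique stationary point can be reversed.

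The constants in our constructions are very large, and we have not tried to reduce them. We do not know whether the order $\sqrt f$ in Theorem 3 is best possible, or at which noise level the conclusion of Theorem 4 first becomes true. It also remains open whether Theorem 1 has an analogue for damped iterations, or for two copies of a time-invariant convolutional encoder joined by an interleaver.
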